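# The Price of an Unknown Domain in Locally Private Classification with Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-interactive locally differentially private (LDP) classification with public data when the feature domain is unknown. We determine the mini-max rate jointly in the private sample size, the public sample size $n_Q$ and the range parameter $r$. An unknown domain divides the private sample size by a factor $\Lambda$. For parallelepipeds in $\mathbb R^d$, each public point removes one power of $r$: the factor is $r^{d-1-n_Q}$ for $n_Q\le d-2$, $\log r$ for $n_Q=d-1$, and $1$ for $n_Q\ge d$. For axis-parallel boxes it is $(\log r)^d$ without public data and $1$ with a single public point. In particular, the additive term $\log n_Q/n_Q$ in the bound of Ma and Yang (2024) can be removed entirely. The thresholds $d$ and $1$ cannot be lowered by interaction or by a trusted curator with pure privacy. At the thresholds, the known-domain rate is attained although the volume of the domain cannot be estimated within any constant factor.

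## 1. Introduction

Under local differential privacy (Duchi et al., 2018), records are randomized before anyone else sees them. In a non-interactive protocol, the curator must therefore fix an encoding without knowing where the features lie or on what scale they vary. Optimal nonparametric classifiers (Berrett and Butucea, 2019) avoid this difficulty by taking the domain to be $[0,1]^d$.

Public data offers a remedy. Ma and Yang (2024) consider $n_P$ private and $n_Q$ public observations under posterior drift. On the known domain $[0,1]^d$ they obtain, up to logarithms, the mini-max rate
$$
\Big(n_P\varepsilon^2+n_Q^{\frac{2\alpha+2d}{2\gamma\alpha+d}}\Big)^{-\kappa},\qquad \kappa:=\frac{\alpha(1+\beta)}{2\alpha+2d},\tag{1}
$$
where $\alpha$, $\beta$ and $\gamma$ are the smoothness, margin and relative signal exponents. Their Section 4.3 treats an unknown box. There they observe that partitioning a prescribed range $[-r,r]^d$ divides $n_P\varepsilon^2$ by $r^{2d}$. They then remove $r$ by min-max scaling with the public sample, at an additive cost of $\log n_Q/n_Q$. This recovers (1) only when $n_Q$ is polynomially large in $n_P\varepsilon^2$. Neither cost comes with a lower bound, which raises two questions:

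*1. What does an unknown domain cost, for a given number of public points?*

*2. How many public points remove this cost, and must they suffice to estimate the domain?*

We answer both for boxes and for parallelepipeds. The latter describe features that are correlated as well as badly scaled. Our contributions are as follows.

- For the first question, we show that the mini-max rate is (1) with $n_P\varepsilon^2$ replaced by $n_P\varepsilon^2/\Lambda$, where $\Lambda$ is given in Table 1. The bounds match up to constants whenever $n_P\varepsilon^2\ge\Lambda\log^4\Lambda$.
- For the second question, we construct the *Locally Private Frame Classifier* (LPFC). Given one unlabeled public point for boxes, or $d$ for parallelepipeds, it attains the rate $(n_P\varepsilon^2)^{-\kappa}$ with no bound on the range. With fewer points, no purely private classifier is uniformly consistent.
- We show that estimating even the volume of the domain takes one more public point than classification does. LPFC saves this point by using the point being classified in its place.

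| Domain | Public points | $\Lambda$ |
|---|---|---|
| box | $n_Q=0$ | $(\log_2 r)^d$ |
| box | $n_Q\ge1$ | $1$ |
| parallelepiped | $n_Q\le d-2$ | $r^{d-1-n_Q}$ |
| parallelepiped | $n_Q=d-1$ | $\log_2 r$ |
| parallelepiped | $n_Q\ge d$ | $1$ |

*Table 1: The factor by which an unknown domain divides the private sample size.*

Section 2 reviews earlier work. Section 3 gives the setting and the classifier, Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2. Related Work

### 2.1 Range Parameters and Public Data

Under pure central privacy, Gaussian estimation requires bounds on the parameters, and the cost is logarithmic in those bounds (Karwa and Vadhan, 2018). Bie et al. (2022) remove the bounds by preconditioning with $d+1$ public points. Ben-David et al. (2023) show that at least $d$ are necessary. These results concern learning a distribution. By Proposition 6 below, estimating the domain and then rescaling cannot reach our thresholds. That randomized improper predictors can escape packing obstructions was shown for point functions by Beimel et al. (2014).

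### 2.2 Locally Private Classification

The posterior drift model used here is due to Cai and Wei (2021). Berrett and Butucea (2019) found the LDP rate without public data, and Auddy et al. (2024) treat several sources under distributed privacy constraints. Both work inside a known cube. Györfi et al. (2026) allow general metric spaces by using the Voronoi partition of a growing number of published points. The closest result to ours is that of Ma and Yang (2024, Section 4.3). We know of no earlier lower bound on the range dependence in this problem.

### 2.3 Techniques

Our randomizer is a Gaussian form of the Euclidean-ball mechanism of Duchi et al. (2018). We use it to answer linear queries after collection, as in frequency oracles (Bassily and Smith, 2015) and factorization mechanisms (Edmonds et al., 2020). The lower bound combines a hypercube in the style of Audibert and Tsybakov (2007) with an averaged chi-square bound, as in Duchi et al. (2018) and Acharya et al. (2020). Its Fourier computation is the classical admissibility calculation for continuous wavelet and shearlet transforms (see Dahlke et al., 2010).

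## 3. Locally Private Frame Classifier

### 3.1 Problem Setting

Let $K=[0,1]^d$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_p$ for the $L^p$ norm, $\sigma_{\min}$ for the smallest singular value, and $|S|$ for the volume of $S$. The constants $c$, $C$ and those in $\lesssim$, $\gtrsim$, $\asymp$ depend only on $d$ and the constants in Assumptions 1–3 below. They never depend on $r$, $n_P$, $n_Q$ or $\varepsilon$. Throughout, $0<\varepsilon\le1$ and $N:=n_P\varepsilon^2$.

The private sample $(X_i,Y_i)_{i\le n_P}$ and the public sample $D^Q=(X_i^Q,Y_i^Q)_{i\le n_Q}$ are independent i.i.d. samples from laws $P$ and $Q$ on $\mathbb R^d\times\{0,1\}$. Their regression functions are $\eta_P$ and $\eta_Q$. With $f^*=\mathbf 1\{\eta_P>1/2\}$, the excess risk of a classifier $f$ is
$$
\mathcal E(f)=\int|2\eta_P-1|\,\mathbf 1\{f\ne f^*\}\,dP_X .
$$

The domain is $\mathcal X=a+AK$, where $a\in\mathbb R^d$ and the invertible matrix $A$ are unknown. In the **box model** $A$ is diagonal, and in the **affine model** it is general. For a range parameter $r\in[2,\infty)$, we require the singular values of $A$ to lie in $[1,r]$. For $r=\infty$ they are unrestricted. The location $a$ is always unrestricted. Put
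$$
n^*=1\ \text{ in the box model},\qquad n^*=d\ \text{ in the affine model},
$$
and let $\Lambda\in[1,\infty]$ be as in Table 1.

**Definition 1 (Privacy).** In a *non-interactive $\varepsilon$-LDP* protocol, holder $i$ independently releases a message drawn from a channel $R_i(\cdot\mid X_i,Y_i)$ with values in a standard Borel space. The channel may depend on $D^Q$ and on shared randomness. It must satisfy $R_i(\cdot\mid x,y)\le e^\varepsilon R_i(\cdot\mid x',y')$ for all records $(x,y),(x',y')\in\mathbb R^d\times\{0,1\}$. In a *sequentially interactive* protocol, $R_i$ may also depend on earlier messages. An estimator is *centrally $\varepsilon$-DP* if, for every $D^Q$, changing one private record changes the probability of any output event by a factor of at most $e^\varepsilon$.

The output of either kind of local protocol is centrally $\varepsilon$-DP.

### 3.2 Moving Frames

LPFC does not use a partition. Every point $z$ has its own cell, spanned by the vectors from $z$ to the public points. Any missing directions are guessed at all dyadic scales.

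Let $s=n_Q\wedge n^*$. A *frame* is a map $F:\mathbb R^d\to\mathbb R^{d\times d}$ with a weight $w_F\ge1$, taken from the following finite list. Here $k$ and $k_j$ range over the integers in $[0,\log_2r]$, and $J$ over the subsets of $\{1,\dots,d\}$ of size $d-s$.

| Case | $F(z)$ | $w_F$ |
|---|---|---|
| box, $s=0$ | $\mathrm{diag}(2^{k_1},\dots,2^{k_d})$ | $1$ |
| box, $s=1$ | $\mathrm{diag}(X_1^Q-z)$ | $1$ |
| affine, $s<d$ | $[X_1^Q-z,\dots,X_s^Q-z,\ (2^ke_j)_{j\in J}]$ | $(r/2^k)^{d-1-s}$ |
| affine, $s=d$ | $[X_1^Q-z,\dots,X_d^Q-z]$ | $1$ |

In every case $W:=\sum_Fw_F\asymp\Lambda$. When $s=n^*$ there is a single frame, and it does not involve $r$. Define
$$
v_F(z)=|\det F(z)|,\qquad \mathrm{cell}_{F,h}(z)=z+hF(z)K,\qquad \phi_{F,h}(z)=\frac{\mathbf 1_{\mathrm{cell}_{F,h}(z)}}{\sqrt{h^dv_F(z)}} .
$$
Thus $\phi_{F,h}(z)$ is a unit vector of $L^2(\mathbb R^d)$. We set it to zero if $v_F(z)=0$.

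### 3.3 Privacy Mechanism and Prediction

Let
$$
M=N/\Lambda,\qquad h_0=1/(2d),\qquad h=h_0M^{-1/(2\alpha+2d)},
$$
and suppose that $M\ge2$. The vector $\Phi_h(z)=\big(\sqrt{w_F/W}\,\phi_{F,h}(z)\big)_F$ lies in the unit ball of the Hilbert space $\mathbb H=\bigoplus_FL^2(\mathbb R^d)$.

Split the holders into halves $I_1$ and $I_2$. Holder $i$ forms $\varphi_i=\Phi_{h_0}(X_i)$ if $i\in I_1$, and $\varphi_i=(2Y_i-1)\Phi_h(X_i)$ if $i\in I_2$. The holder also draws a sequence $G_i$ of independent standard Gaussians. Pairing $G_i$ with the coordinates of $g\in\mathbb H$ in a fixed orthonormal basis defines $G_i(g)\sim\mathcal N(0,\|g\|_{\mathbb H}^2)$, set to zero if the series diverges. The message is $(G_i,B_i)$, where $B_i\in\{-1,1\}$ has conditional mean
$$
\tau\,\|\varphi_i\|_{\mathbb H}\ \mathrm{sign}\,G_i(\varphi_i),\qquad\tau=\tanh(\varepsilon/2).
$$

**Proposition 2.** *This mechanism is non-interactive $\varepsilon$-LDP.*

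For $g\in L^2(\mathbb R^d)$, let $g_F\in\mathbb H$ have $g$ in position $F$ and zero elsewhere. The curator can compute
$$
\tilde U_F(g)=\frac{\sqrt{\pi W/(2w_F)}}{\tau|I_1|}\sum_{i\in I_1}B_iG_i(g_F),
$$
and the same statistic over $I_2$, denoted $\tilde V_F(g)$. Given $D^Q$, these estimate
$$
U_F(g)=\int\langle\phi_{F,h_0}(z),g\rangle\,dP_X(z),\qquad V_F(g)=\int(2\eta_P(z)-1)\langle\phi_{F,h}(z),g\rangle\,dP_X(z).
$$

LPFC labels a point $x$ in three steps. The constants $\theta>0$, $C_1\ge1$ and $C_2$ are fixed in Appendix A.3, and ties are broken in a fixed order.

1. **Shape.** A *candidate* is a pair $(F,T)$ with $v_F(x)>0$, $T\in\mathbb Z^{d\times d}$, $\sigma_{\min}(T)\ge1$ and $|\det T|\le w_FM^{2/3}$. Associate with it
$$
H=F(x)T,\qquad S=x+H[-1,1]^d,\qquad g(z)=\frac{\mathbf 1_S(z)}{\sqrt{h_0^d\,(v_F(z)\vee v_F(x))}} .
$$
Accept the candidate if $\tilde U_F(g)\ge2\theta$. Let $\hat H$ be the accepted $H$ with the smallest $|\det H|$. If nothing is accepted, predict $0$.

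2. **Frame.** Among the frames with $\|\hat H^{-1}F(x)\|\le C_1$, let $\hat F$ maximize $w_Fv_F(x)$. The frame that produced $\hat H$ always qualifies. Put
$$
\hat\rho=1\wedge\frac{w_{\hat F}v_{\hat F}(x)}{|\det\hat H|},\qquad b=h\,\hat\rho^{-1/(2\alpha+d)} .
$$

3. **Vote.** With $\hat S=x+C_2b\hat H[-1,1]^d$, predict $\mathbf 1\{\tilde V_{\hat F}(\mathbf 1_{\hat S})>0\}$.

Step 1 is a finite search even when $r=\infty$, because $x$ and the public points together supply a unit of length in every direction. Step 2 widens the window when these points are nearly degenerate, which keeps the expected risk free of logarithmic factors.

## 4. Theoretical Results

### 4.1 Mini-max Convergence Rate

We impose the assumptions of Ma and Yang (2024) in the *normalized coordinates* $A^{-1}(x-a)\in K$, so that they do not depend on the units of the features. The margin condition takes the form of Audibert and Tsybakov (2007).

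**Assumption 1.** $P_X=Q_X$ is supported on $K$, with density in $[\underline c,\overline c]$, where $0<\underline c\le1\le\overline c$. For some $\alpha\in(0,1]$, we have $|\eta_P(z)-\eta_P(z')|\le c_L\|z-z'\|^\alpha$ on $K$.

**Assumption 2.** For some $\beta\ge0$ and all $t>0$, $P_X(0<|\eta_P-1/2|\le t)\le C_\beta t^\beta$.

**Assumption 3.** For some $\gamma>0$, $(\eta_P-\frac12)(\eta_Q-\frac12)\ge0$ and $|\eta_Q-\frac12|\ge C_\gamma|\eta_P-\frac12|^\gamma$.

We assume $\alpha\beta\le1$, the usual range in which $\eta_P$ can cross $1/2$. For the lower bounds, $C_\beta$ must exceed a constant given in Appendix A.2. Let $\mathcal P(r)$ be the resulting class of pairs $(P,Q)$ in either model, and define
$$
\delta=\Big(1+\frac{n_P\varepsilon^2}{\Lambda}+n_Q^{\frac{2\alpha+2d}{2\gamma\alpha+d}}\Big)^{-\frac1{2\alpha+2d}} .
$$

**Theorem 3.** *In either model, for all $n_P$, $n_Q$ and $r\in[2,\infty]$, every non-interactive $\varepsilon$-LDP classifier satisfies*
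$$
\sup_{\mathcal P(r)}\mathbb E\,\mathcal E(\hat f)\gtrsim\delta^{\alpha(1+\beta)} .
$$

For finite $r$, the hard domains lie in $[-2dr,2dr]^d$, so the bound does not rely on the unrestricted location. The proof also applies if $(a,A)$ is revealed to the curator after the messages are sent. The factor $\Lambda$ is therefore lost at the time of encoding.

### 4.2 Convergence Rate of LPFC

**Theorem 4.** *In either model, suppose that $n_P\varepsilon^2\ge\Lambda\log^4\Lambda$. Then there is a non-interactive $\varepsilon$-LDP classifier with*
$$
\sup_{\mathcal P(r)}\mathbb E\,\mathcal E(\hat f)\lesssim\delta^{\alpha(1+\beta)} .
$$
*In particular, if $n_Q\ge n^*$, the known-domain rate (1) is attained on $\mathcal P(\infty)$ for all sample sizes.*

The classifier is LPFC when the private term in $\delta$ dominates, and a local vote on the public labels otherwise.

For comparison, consider a fixed $n_Q\ge1$ in the box model. The min-max scaled classifier of Ma and Yang (2024) predicts $0$ outside the bounding box of the public points. That region has expected mass at least $2/(n_Q+1)$, so its worst-case excess risk does not vanish as $n_P$ grows. Theorem 4 gives $(n_P\varepsilon^2)^{-\kappa}$. Without public data, it replaces the factor $r^{2d}$ by $(\log r)^d$, and Theorem 3 shows that this is optimal.

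### 4.3 The Public Sample Size Needed to Eliminate the Range

The thresholds $n^*$ persist under weaker privacy constraints.

**Theorem 5.** *There are constants $c,C>0$ such that, if $n_Q<n^*$ and $\Lambda\ge C$, then $\sup_{\mathcal P(r)}\mathbb E\,\mathcal E(\hat f)\ge c$ in each of the following cases:*

*(i) $\hat f$ is sequentially interactive $\varepsilon$-LDP and $n_P\varepsilon^2\le c\log\Lambda$;*

*(ii) $\hat f$ is centrally $\varepsilon$-DP and $n_P\varepsilon\le c\log\Lambda$.*

*For $r=\infty$, the conclusion holds for every $n_P$.*

On $\mathcal P(\infty)$, the $n^*$-th public point thus takes the mini-max risk from a constant to the known-domain rate. Even then, the size of the domain cannot be learned.

**Proposition 6.** *Let $n_Q=n^*$. For every $n_P$, every $\lambda>1$ and every centrally $\varepsilon$-DP estimator $\hat v$,*
$$
\inf_{\mathcal P(\infty)}\mathbb P\big(\lambda^{-1}\le\hat v/|\mathcal X|\le\lambda\big)=0 .
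$$

With one more public point, $v_F(X^Q_{n^*+1})$ is within a constant factor of $|\mathcal X|$ with probability $0.99$, by Lemma 10 below. Volume estimation therefore needs exactly $n^*+1$ public points, while classification needs exactly $n^*$. This is consistent with Step 1 of LPFC: the matrix $\hat H$ describes the domain when $x$ is a typical point of it, but the curator cannot tell which points are typical.

## 5. Conclusion and Discussions

We have determined how the range parameter and the public sample size jointly enter the mini-max rate of non-interactive LDP classification. The first $n^*$ public points remove the range at the pace shown in Table 1, and their labels are not needed. Further public points improve the rate only through their labels.

Several limitations remain. In the window $\Lambda<n_P\varepsilon^2<\Lambda\log^4\Lambda$ we have only the trivial upper bound, which is within a factor $O(\log^2\Lambda)$ of Theorem 3. Our guarantees are in expectation and assume known model constants. We do not claim that Theorem 5 is tight for finite $r$. Finally, LPFC is an information-theoretic construction: only one bit of each message depends on the data, but the accompanying Gaussian sequence is infinite.

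## Appendix A. Proofs

### A.1 Proof of Proposition 2

The law of $G_i$ does not depend on the record. Given $G_i$ and the record, each value of $B_i$ has probability between $(1-\tau)/2$ and $(1+\tau)/2$. The ratio of these bounds is $e^\varepsilon$. ∎

### A.2 Proof of Theorem 3

**A bump with vanishing moments.** Let $L=2^d$, and define signs $\chi_i\in\{-1,1\}$ by $\sum_{i=0}^{L-1}\chi_it^i=\prod_{l=0}^{d-1}(1-t^{2^l})$. Put
$$
\psi_0(u)=\mathrm{dist}(u,\mathbb R^d\setminus K)^\alpha,\qquad\psi(u)=\sum_{i\in\{0,\dots,L-1\}^d}\chi_{i_1}\cdots\chi_{i_d}\,\psi_0(Lu-i).
$$
Then $\psi$ vanishes outside the interior of $K$, $|\psi|\le1$, and $|\{u\in K:|\psi(u)|\le t\}|\le2d\,t^{1/\alpha}$. Its Fourier transform is
$$
\hat\psi(\xi)=L^{-d}\hat\psi_0(\xi/L)\prod_{j=1}^d\prod_{l=0}^{d-1}\big(1-e^{-\mathrm i2^l\xi_j/L}\big).
$$
Hence $|\hat\psi(\xi)|\lesssim|\hat\psi_0(\xi/L)|\prod_j(1\wedge|\xi_j|)^d$. Since $\hat\psi_0\in L^2$,
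$$
\int\frac{|\hat\psi(\zeta)|^2}{|\zeta_1\cdots\zeta_d|}\,d\zeta<\infty,\qquad\int\frac{|\hat\psi(\zeta)|^2}{|\zeta_d|^d}\,d\zeta<\infty.\tag{2}
$$

The next lemma says that a bounded function chosen from the public sample correlates poorly with a bump placed in a random domain.

**Lemma 7.** *Let $r<\infty$. There is a prior on admissible pairs $(a,A)$ with the following property. Given $(a,A)$, draw $D^Q$ with features uniform on $a+AK$ and any regression function. Let $q:\mathbb R^d\to[-1,1]$ be a jointly measurable random function that is conditionally independent of $(a,A)$ given $D^Q$. Then, for every fixed cube $z+hK\subset K$,*
$$
I(q):=\int q\big(a+A(z+hu)\big)\psi(u)\,du\quad\text{satisfies}\quad\mathbb E\,I(q)^2\lesssim1/\Lambda .
$$

**Proof.** If $n_Q\ge n^*$ or $r<8$, then $\Lambda\lesssim1$. In that case take the fixed domain $K$ and use $|I(q)|\le1$.

Otherwise $s=n_Q<n^*$ and $r\ge8$. Let $a$ be uniform on $[0,r]^d$ and independent of $A$, whose law is chosen below. Every domain then lies in $\Omega=[-2dr,2dr]^d$.

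Given $(a,A)$, the density of $D^Q$ with respect to the uniform law on $(\Omega\times\{0,1\})^s$ is at most $(2|\Omega|/|\det A|)^s$. Under that uniform law, $q$ is independent of $(a,A)$. It therefore suffices to bound $\mathbb E[(r^d/|\det A|)^sI(q)^2]$ for a deterministic $q$, which we may take to vanish outside $\Omega$.

As a function of $a\in\mathbb R^d$, $I(q)$ has a Fourier transform of modulus $|\hat q(\xi)|\,|\hat\psi(hA^\top\xi)|$. Plancherel's identity gives
$$
\mathbb E_aI(q)^2\le(2\pi r)^{-d}\int|\hat q(\xi)|^2|\hat\psi(hA^\top\xi)|^2\,d\xi .
$$
Since $\|q\|_2^2\le|\Omega|\lesssim r^d$, it remains to show that, for all $\xi$ with nonzero coordinates,
$$
\mathbb E_A\Big[\Big(\frac{r^d}{|\det A|}\Big)^s|\hat\psi(A^\top\xi)|^2\Big]\lesssim\frac1\Lambda.\tag{3}
$$

*Box model.* Here $s=0$. Let the diagonal entries of $A$ be independent with density $1/(\ell\log r)$ on $[1,r]$. The substitution $\zeta=A\xi$ bounds the left side of (3) by $(\log r)^{-d}$ times the first integral in (2).

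*Affine model.* Let
$$
A=\begin{pmatrix}(r/2)I_{d-1}&0\\ \mathbf t^\top&\ell\end{pmatrix},\qquad\|\mathbf t\|\le r/2,\quad2\le\ell\le r/2 .
$$
This is a shear with singular values in $[1/2,2]$ times $\mathrm{diag}(r/2,\dots,r/2,\ell)$. Its singular values therefore lie in $[1,r]$.

Give $(\mathbf t,\ell)$ a density proportional to $\ell^{s-d}$. The normalizing constant is of order $r^{d-1}\int_2^{r/2}\ell^{s-d}d\ell\asymp r^s\Lambda$. Since $r^d/|\det A|\asymp r/\ell$, the left side of (3) is at most
$$
\frac C\Lambda\iint|\hat\psi(A^\top\xi)|^2\,\ell^{-d}\,d\mathbf t\,d\ell .
$$
Write $\xi=(\xi',\xi_d)$ and substitute $\zeta=A^\top\xi=(r\xi'/2+\xi_d\mathbf t,\ \ell\xi_d)$. Then $\ell^{-d}d\mathbf t\,d\ell=|\zeta_d|^{-d}d\zeta$, and the second integral in (2) yields (3). ∎

**Proof of Theorem 3.** The case $r=\infty$ follows by letting $r$ grow, so let $r<\infty$.

For $h$ with $1/h\in\mathbb N$, put $m=\lceil h^{\alpha\beta-d}\rceil$. Then $m\le h^{-d}$ and $m\le2h^{\alpha\beta-d}$. Choose $m$ distinct cubes $z_j+hK$ of the regular grid on $K$. For $\omega\in\{-1,1\}^m$, define in normalized coordinates a uniform marginal and
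$$
\eta_P(u)=\tfrac12+c_0h^\alpha\sum_{j=1}^m\omega_j\psi\Big(\frac{u-z_j}h\Big),\qquad\eta_Q=\tfrac12+C_\gamma\,\mathrm{sign}(\eta_P-\tfrac12)\,|\eta_P-\tfrac12|^\gamma.\tag{4}
$$
The Hölder constant of $\eta_P$ is at most $2c_0L^\alpha$. Fix $c_0$ so small that this is at most $c_L$ and both functions take values in $[1/4,3/4]$. Since $\beta\le1/\alpha$,
$$
P_X(0<|\eta_P-\tfrac12|\le t)\le mh^d\Big(1\wedge2d\Big(\frac t{c_0h^\alpha}\Big)^{1/\alpha}\Big)\le4d\,c_0^{-\beta}t^\beta .
$$
Thus Assumptions 1–3 hold provided $C_\beta\ge4d\,c_0^{-\beta}$.

Draw $(a,A)$ from the prior of Lemma 7. Fix two sign vectors that differ only in coordinate $j$, with laws $(P_\pm,Q_\pm)$. Let $\mathbb M_\pm$ be the law of everything the curator sees, given $(a,A)$. By the chain rule,
$$
\mathrm{KL}(\mathbb M_+\|\mathbb M_-)=n_Q\mathrm{KL}(Q_+\|Q_-)+\sum_i\mathbb E_+\mathrm{KL}(R_iP_+\|R_iP_-),
$$
where $\mathbb E_+$ averages over $D^Q$ and the shared randomness. The first term is $\lesssim n_Qh^{2\gamma\alpha+d}$.

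For the second, let $R_i^0=R_i(\cdot\mid0,0)$. The channel has a jointly measurable density $k_i(\zeta\mid x,y)\in[e^{-\varepsilon},e^\varepsilon]$ with respect to $R_i^0$. Put
$$
q_{i,\zeta}(x)=\frac{k_i(\zeta\mid x,1)-k_i(\zeta\mid x,0)}{e^\varepsilon-e^{-\varepsilon}}\in[-1,1].
$$
The densities of $R_iP_+$ and $R_iP_-$ are at least $e^{-\varepsilon}$. They differ by $2c_0(e^\varepsilon-e^{-\varepsilon})h^{\alpha+d}I(q_{i,\zeta})$, where $I$ refers to the $j$-th cube. Bounding KL by $\chi^2$ gives
$$
\mathrm{KL}(R_iP_+\|R_iP_-)\lesssim\varepsilon^2h^{2\alpha+2d}\int I(q_{i,\zeta})^2\,dR_i^0(\zeta).
$$
For $\zeta\sim R_i^0$, the function $q_{i,\zeta}$ is conditionally independent of $(a,A)$ given $D^Q$. This is where non-interactivity is used. Lemma 7 now gives
$$
\mathbb E_{a,A}\mathrm{KL}(\mathbb M_+\|\mathbb M_-)\lesssim n_Qh^{2\gamma\alpha+d}+\frac N\Lambda h^{2\alpha+2d}.
$$
Take $h=1/\lceil C/\delta\rceil$ with $C$ large, so that the left side is at most $1/2$. By the inequalities of Pinsker and Jensen, $\mathbb E_{a,A}\mathrm{TV}(\mathbb M_+,\mathbb M_-)\le1/2$.

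For any classifier, the contributions of cube $j$ to the excess risks under $P_+$ and $P_-$ add up to $2c_0h^{\alpha+d}\|\psi\|_1$. Their expectations under $\mathbb M_+$ and $\mathbb M_-$ add up to at least $1-\mathrm{TV}(\mathbb M_+,\mathbb M_-)$ times this amount. Averaging over $(a,A)$ and uniform $\omega$, and summing over $j$, bounds the Bayes risk below by
$$
\tfrac12c_0\|\psi\|_1\,mh^{\alpha+d}\gtrsim\delta^{\alpha(1+\beta)}.\qquad∎
$$

### A.3 Proof of Theorem 4

We analyze LPFC in normalized coordinates. This replaces $F(z)$ by $A^{-1}F(a+Az)$, $H$ by $A^{-1}H$, and each $g\in L^2$ by its isometric image $|\det A|^{1/2}g(a+A\,\cdot)$. The definitions of $\phi_{F,h}$ and of the functions $g$ in Step 1 keep their form. The comparisons in Steps 1 and 2 are unchanged, and the statistic in Step 3 is multiplied by a positive number. We may therefore take $\mathcal X=K$.

For a unit vector $\nu$, integrating along its largest coordinate gives
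$$
P_X\big(|\langle\nu,X\rangle-t_0|\le t\big)\le2\overline c\sqrt d\,t\qquad\text{for all }t_0\in\mathbb R,\ t>0.\tag{5}
$$

We need four lemmas, which are proved in Section A.4.

**Lemma 8 (Privatized error).** *Given $D^Q$, for fixed $F$ and $g$, each of $|\tilde U_F(g)-U_F(g)|$ and $|\tilde V_F(g)-V_F(g)|$ is at least $t$ with probability at most $2\exp(-cMw_Ft^2/\|g\|_2^2)$.*

**Lemma 9 (Regularity of frames).** *Every frame has the following properties.*

*(a) $\|F(z)-F(z')\|\le d$ for $z,z'\in K$.*

*(b) For $u\in K$, the map $z\mapsto z+h_0F(z)u$ is affine, and its linear part is diagonal with entries in $[1/2,1]$.*

*(c) $v_F(z)/2\le v_F(z')\le v_F(z)$ for $z'\in\mathrm{cell}_{F,h_0}(z)$.*

*(d) For every box $K'$, $\int_{K'}\sqrt{v_F}\ge c_d|K'|\sup_{K'}\sqrt{v_F}$, where $c_d>0$ depends only on $d$.*

**Lemma 10 (A good frame).** *Fix $x\in K$ and $p\in(0,1)$. There is a frame $F^*$, depending on $x$, $A$ and $D^Q$, with $\|F^*(z)\|\le d$ on $K$, such that*
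$$
\rho^*:=1\wedge w_{F^*}v_{F^*}(x)\quad\text{satisfies}\quad\mathbb E(\rho^*)^{-p}\le C_p .
$$
*The constant $C_p$ depends only on $p$, $d$ and $\overline c$.*

Set $\theta=\underline c\,c_d/3$ and $C_3=(3d^2)^d$.

**Lemma 11 (Shape recovery).** *Fix $x\in K$, and suppose that $M\ge2\vee\log^4\Lambda$. Condition on a public sample with $\rho^*\ge C_3M^{-2/3}$. With probability at least $1-C/M$, the matrix $\hat H$ exists and its singular values lie in $[c_1,C_4]$, for constants $c_1,C_4>0$.*

Set $C_1=1\vee(d/c_1)$, $C_5=C_1C_4+d$ and $C_2=\sqrt d\,(1+C_5)/c_1$.

Finally, write $\Delta(x)=|2\eta_P(x)-1|$. Summing Assumption 2 over the sets $\{0<\Delta\le t\}$ and $\{2^jt<\Delta\le2^{j+1}t\}$, $j\ge0$, gives
$$
\int_{\{\Delta>0\}}\Delta\cdot\big(1\wedge(t/\Delta)^\mu\big)\,dP_X\lesssim t^{1+\beta}\qquad\text{for fixed }\mu>1+\beta.\tag{6}
$$

**Proof of Theorem 4.** It suffices to give one classifier with risk $\lesssim M^{-\kappa}$ and one with risk $\lesssim n_Q^{-\alpha(1+\beta)/(2\gamma\alpha+d)}$, and to use the one with the smaller bound. As $\mathcal E\le1$, we may assume that $M$, respectively $n_Q$, exceeds a large constant.

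**The private rate.** Fix $x\in K$ with $\Delta=\Delta(x)>0$. Condition on $D^Q$ and on the messages from $I_1$, and suppose that the conclusion of Lemma 11 holds.

The frame $F^*$ qualifies in Step 2, so $\hat\rho\gtrsim\rho^*$. Moreover,
$$
w_{\hat F}v_{\hat F}(x)\ge c_1^d\hat\rho,\qquad\|\hat F(z)\|\le C_5\quad\text{for }z\in K,
$$
where the second bound uses Lemma 9(a). We claim that the conditional probability of misclassification satisfies
$$
\mathbb P\big(\hat f(x)\ne f^*(x)\big)\lesssim\exp(-c\Delta^2/b^{2\alpha}).\tag{7}
$$
This is trivial unless $\Delta\ge C_6b^\alpha$ for a large constant $C_6\ge1$. Assume so. Then $h\le b\le1$.

If $z\in K$ and $\mathrm{cell}_{\hat F,h}(z)$ meets $\hat S$, then $\|z-x\|\lesssim b$. For large $C_6$, Hölder continuity shows that $2\eta_P(z)-1$ then has the sign of $2\eta_P(x)-1$ and modulus at least $\Delta/2$.

The box $K'=K\cap(x+[-b,b]^d)$ has volume at least $b^d$. By the choice of $C_2$, the cell of every $z\in K'$ lies inside $\hat S$, so that $\langle\phi_{\hat F,h}(z),\mathbf 1_{\hat S}\rangle=\sqrt{h^dv_{\hat F}(z)}$. For all other $z$, this inner product is nonnegative. Hence $V_{\hat F}(\mathbf 1_{\hat S})$ has the correct sign, and Lemma 9(d) gives
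$$
|V_{\hat F}(\mathbf 1_{\hat S})|\gtrsim\Delta\,b^d\sqrt{h^dv_{\hat F}(x)} .
$$
Also $\|\mathbf 1_{\hat S}\|_2^2\lesssim b^d$. Given $D^Q$, the messages from $I_2$ are independent of those from $I_1$, so Lemma 8 applies. Its exponent is at least a constant times
$$
M\,w_{\hat F}v_{\hat F}(x)\,b^dh^d\Delta^2\gtrsim M\hat\rho\,b^dh^d\Delta^2\asymp\Delta^2/b^{2\alpha},
$$
because $M\asymp h^{-2\alpha-2d}$ and $\hat\rho=(h/b)^{2\alpha+d}$. This proves (7).

Now fix $p$ with $\frac34\vee\frac{\alpha+d}{2\alpha+d}<p<1$, and let $\mu=p(2\alpha+d)/\alpha$. Then $\mu>1+d/\alpha\ge1+\beta$. The right side of (7) is
$$
\lesssim(b^\alpha/\Delta)^\mu\lesssim(h^\alpha/\Delta)^\mu(\rho^*)^{-p}.
$$
By Lemma 10 and Markov's inequality, $\mathbb P(\rho^*<C_3M^{-2/3})\lesssim M^{-2p/3}\le M^{-1/2}$. Removing the conditioning with Lemmas 10 and 11, we obtain
$$
\mathbb P\big(\hat f(x)\ne f^*(x)\big)\lesssim\big(1\wedge(h^\alpha/\Delta(x))^\mu\big)+M^{-1/2}.
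$$
By Fubini's theorem and (6), $\mathbb E\,\mathcal E(\hat f)\lesssim h^{\alpha(1+\beta)}+M^{-1/2}\lesssim M^{-\kappa}$, since $\kappa\le1/2$.

**The public rate.** From the first half of $D^Q$, choose $d+1$ points spanning a simplex of maximal volume. Let $H$ be its matrix of edge vectors at one vertex. This choice is affine equivariant.

In normalized coordinates, the entries of $H$ lie in $[-1,1]$. With probability at least $1-Ce^{-cn_Q}$, there are sample points close enough to each of $0,e_1,\dots,e_d$ to force $|\det H|\ge1/2$. All singular values of $H$ are then of order one.

Let $b=n_Q^{-1/(2\gamma\alpha+d)}$. Label $x$ by a majority vote of the second half of $D^Q$ within $S=x+bH[-1,1]^d$. We have $P_X(S)\gtrsim b^d$. If $\Delta\ge Cb^\alpha$, Assumptions 1 and 3 show that $(2Y^Q-1)\mathbf 1_S(X^Q)$ has a mean of the correct sign and of modulus $\gtrsim\Delta^\gamma P_X(S)$. Its variance is at most $P_X(S)$. Bernstein's inequality bounds the error probability by
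$$
\exp(-cn_Qb^d\Delta^{2\gamma})=\exp\big(-c(\Delta/b^\alpha)^{2\gamma}\big).
$$
By (6), the risk is $\lesssim b^{\alpha(1+\beta)}+e^{-cn_Q}\lesssim b^{\alpha(1+\beta)}$. ∎

### A.4 Proofs of the Lemmas in Section A.3

**Proof of Lemma 8.** For fixed $\varphi\in\mathbb H$, Gaussian regression gives
$$
\mathbb E\big[\|\varphi\|_{\mathbb H}\,\mathrm{sign}(G_i(\varphi))\,G_i(g_F)\big]=\sqrt{2/\pi}\,\langle\varphi,g_F\rangle .
$$
Both estimators are therefore unbiased. Given $D^Q$, the summands $B_iG_i(g_F)$ are independent, and each has the absolute value of a $\mathcal N(0,\|g\|_2^2)$ variable. The claim follows from Hoeffding's inequality for sub-Gaussian variables, together with $\tau\asymp\varepsilon$ and $W\asymp\Lambda$. ∎

**Proof of Lemma 9.** Part (a) holds because the entries of $F(z)-F(z')$ lie in $[-1,1]$.

Parts (b) and (c) are trivial for constant frames. For the others, let $z'=z+h_0F(z)u$.

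- In the box model, the linear part of $z\mapsto z'$ is $\mathrm{diag}(1-h_0u_j)$, and $F(z')=F(z)\,\mathrm{diag}(1-h_0u_j)$.
- In the affine model, let $e=e_1+\dots+e_s$. The linear part is $(1-h_0\langle e,u\rangle)I_d$, and $F(z')=F(z)(I_d-h_0ue^\top)$.

In both cases, the diagonal entries of the linear part and the determinant of the factor multiplying $F(z)$ lie in $[1-dh_0,1]=[1/2,1]$.

For (d), note that $\det F$ is a polynomial of degree at most $d$. After an affine change of variables, we may take $K'=K$. The functional $f\mapsto\int_K|f|^{1/2}$ is continuous and positive on the compact set of such polynomials with $\sup_K|f|=1$. Let $c_d$ be its minimum. ∎

**Proof of Lemma 10.** Each frame chosen below has entries in $[-1,1]$ on $K$, so its norm is at most $d$. By (5), uniformly over proper affine subspaces $\mathcal L$,
$$
\mathbb E\,\mathrm{dist}(X,\mathcal L)^{-p}\lesssim1.\tag{8}
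$$

*Box, $s=0$.* Choose $k_j$ with $2^{k_j}\le|A_{jj}|<2^{k_j+1}$. Then $v_{F^*}\ge2^{-d}$.

*Box, $s=1$.* Here $\mathbb E\,v_F(x)^{-p}\le\overline c\prod_j\int_0^1|t-x_j|^{-p}dt\lesssim1$.

*Affine, $s=d$.* The volume $v_F(x)$ is the product over $i$ of the distances from $X_i^Q$ to the affine hull of $x,X_1^Q,\dots,X_{i-1}^Q$. Apply (8) conditionally, $d$ times.

*Affine, $s<d$.* Choose $k$ with $2^k\le\sigma_{\min}(A)<2^{k+1}$, and let $\Gamma=2^kA^{-1}$ and $\lambda=2^k/r$. In normalized coordinates, the last columns of the frame indexed by $(k,J)$ are $(\Gamma e_j)_{j\in J}$. Its weight is $\lambda^{-(d-1-s)}$.

The singular values of $\Gamma$ lie in $[\lambda,1]$, and the largest exceeds $1/2$. If $\nu$ is a corresponding unit left singular vector, then
$$
\Gamma\Gamma^\top\succeq\tfrac18(\lambda^2I_d+\nu\nu^\top).
$$
The vectors $y_i=X_i^Q-x$, $i\le s$, are almost surely linearly independent. Let the rows of $\Pi\in\mathbb R^{(d-s)\times d}$ be an orthonormal basis of their orthogonal complement. The frame indexed by $(k,J)$ has
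$$
v_F(x)=\mathrm{vol}(y_1,\dots,y_s)\,|\det(\Pi\Gamma)_J|,
$$
where vol is the volume of the spanned parallelotope, equal to $1$ if $s=0$. By the Cauchy–Binet formula,
$$
\sum_J\big(\det(\Pi\Gamma)_J\big)^2=\det(\Pi\Gamma\Gamma^\top\Pi^\top)\ge8^{-d}\lambda^{2(d-1-s)}\|\Pi\nu\|^2 .
$$
The best $J$ therefore gives
$$
w_{F^*}v_{F^*}(x)\gtrsim\mathrm{vol}(\nu,y_1,\dots,y_s)=\prod_{i=1}^s\mathrm{dist}\big(X_i^Q,\ x+\mathrm{span}(\nu,y_1,\dots,y_{i-1})\big).
$$
Each of these subspaces has dimension at most $s<d$. Apply (8) conditionally, $s$ times. ∎

**Proof of Lemma 11.** *All estimates are accurate.* A candidate has $\|T\|\le|\det T|\le w_FM$, because $\sigma_{\min}(T)\ge1$. Hence there are at most $\sum_F(3w_FM)^{d^2}\le(3WM)^{d^2}$ candidates. Each satisfies
$$
\|g\|_2^2\le(2/h_0)^d|\det T|\lesssim w_FM^{2/3}.
$$
By Lemma 8, $|\tilde U_F(g)-U_F(g)|\le\theta$ for all candidates, except with probability
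$$
2(3WM)^{d^2}\exp(-cM^{1/3})\lesssim1/M .
$$
Here we used $\log W\lesssim1+\log\Lambda\lesssim M^{1/4}$. We work on this event from now on.

*A candidate of bounded volume is accepted.* Let $T^*$ be the entrywise rounding of $2d^2F^*(x)^{-1}$. The rounding error has norm at most $d/2$, so $\sigma_{\min}(T^*)\ge2d-d/2\ge1$. The matrix $H^*=F^*(x)T^*$ satisfies $\|H^*-2d^2I_d\|\le d^2/2$. Thus $|\det H^*|\le C_3$, and
$$
|\det T^*|\le C_3/v_{F^*}(x)\le w_{F^*}M^{2/3}.
$$
So $(F^*,T^*)$ is a candidate.

Its set $S$ contains the ball of radius $3d^2/2$ about $x$. For $z\in K$, the set $\mathrm{cell}_{F^*,h_0}(z)$ lies within distance $3\sqrt d/2$ of $x$, and hence inside $S$. Lemma 9(c) then gives
$$
\langle\phi_{F^*,h_0}(z),g\rangle\ge\sqrt{v_{F^*}(z)\big/\textstyle\sup_Kv_{F^*}} .
$$
By Lemma 9(d), $U_{F^*}(g)\ge\underline c\,c_d=3\theta$. This candidate is accepted, so $|\det\hat H|\le C_3$.

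*No thin candidate is accepted.* For any candidate, Lemma 9(c) gives
$$
\langle\phi_{F,h_0}(z),g\rangle\le\sqrt2\int_K\mathbf 1\{z+h_0F(z)u\in S\}\,du .
$$
The set $S$ lies in a slab of half-width $\sqrt d\,\sigma_{\min}(H)$. By Lemma 9(b), its preimage under $z\mapsto z+h_0F(z)u$ lies in a slab at most twice as wide. Then (5) yields $U_F(g)\lesssim\sigma_{\min}(H)$.

An accepted candidate has $U_F(g)\ge\theta$, so $\sigma_{\min}(\hat H)\ge c_1$ for a constant $c_1>0$. Together with the determinant bound, this gives $\|\hat H\|\le C_4:=C_3c_1^{1-d}$. ∎

### A.5 Proof of Theorem 5

It suffices to treat finite $r$. Use (4) with $h=m=\omega_1=1$, and draw $(a,A)$ from the prior of Lemma 7. Then
$$
\mathcal E(f)=c_0\big(\|\psi\|_1-I(2f-1)\big).
$$
Let $\mathcal G=\{I(2\hat f-1)\ge\|\psi\|_1/2\}$. It is enough to show that $\mathbb P(\mathcal G)\le1/2$.

Let $\mathbb P_0$ be the experiment in which every private record is replaced by $(0,0)$. Under $\mathbb P_0$, the classifier is conditionally independent of $(a,A)$ given $D^Q$. Lemma 7 and Markov's inequality give $\mathbb P_0(\mathcal G)\lesssim1/\Lambda$.

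In case (i), the conditional laws of each message given the past under $\mathbb P$ and $\mathbb P_0$ have a likelihood ratio in $[e^{-\varepsilon},e^\varepsilon]$. Their KL divergence is therefore at most $(e^\varepsilon-1)^2\le3\varepsilon^2$. The chain rule and data processing give
$$
\mathbb P(\mathcal G)\log\frac1{\mathbb P_0(\mathcal G)}\le3n_P\varepsilon^2+\log2 .
$$
In case (ii), group privacy gives $\mathbb P(\mathcal G)\le e^{n_P\varepsilon}\mathbb P_0(\mathcal G)$.

In both cases, $\mathbb P(\mathcal G)\le1/2$ once $c$ is small and $C$ is large. ∎

### A.6 Proof of Proposition 6

Take uniform marginals, $\eta_P=\eta_Q=1/2$, and
$$
a=t_0e_d,\qquad A=\begin{pmatrix}I_{d-1}&0\\\mathbf t^\top&\ell\end{pmatrix},
$$
so that $|\mathcal X|=\ell$. In the box model, let $\mathbf t=0$ and let $t_0$ be uniform on $[0,\Theta]$. In the affine model, let $(\mathbf t,t_0)$ be uniform on $[0,\Theta]^d$.

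Write the public points as $a+Au_i$, with $u_i=(u_i',u_{id})$ uniform on $K$. Their first $d-1$ coordinates are $u_i'$. Their last coordinates are
$$
t_0+\langle\mathbf t,u_i'\rangle+\ell u_{id},\qquad i=1,\dots,n^* .
$$
Given the $u_i$, this vector is an almost surely invertible linear image of the uniform law on $[0,\Theta]^{n^*}$, plus a shift that does not depend on $\Theta$. Only the shift involves $\ell$. By dominated convergence, the total variation distance between the laws of $D^Q$ for any two fixed values of $\ell$ tends to zero as $\Theta\to\infty$.

Let $\ell$ be uniform on $\{\lambda^3,\lambda^6,\dots,\lambda^{3k}\}$. The $k$ intervals $[\ell/\lambda,\lambda\ell]$ are disjoint. If all private records are replaced by $(0,0)$, the average success probability is therefore at most $1/k+o(1)$ as $\Theta\to\infty$. By group privacy, the true average success probability is at most $e^{n_P\varepsilon}(1/k+o(1))$. Let $\Theta\to\infty$ and then $k\to\infty$. ∎
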